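# MFG model with a two-level penalty: the role of the largest consumer in demand side management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ electricity consumers who share an interruptible load contract, in the model of Alasseur, Campi, Dumitrescu and Zeng with quadratic costs and a constant energy price. The only penalty rules left unchanged by their correspondence between the Mean-Field Game (MFG) and the planner's problem are two-level rules, such as a fixed fine per unit of shortfall. For such a rule the MFG has a unique equilibrium, which is socially optimal. We ask whether a large finite pool inherits this property. We study all open-loop Nash equilibria in mixed strategies under complete information, and prove that they exist in a weak sense. Suppose that, with positive probability, the contract binds and consumers differ. Then, for large $n$, both the mean square distance of every equilibrium to the MFG solution and its welfare loss per consumer are at least a constant divided by the expected largest demand. For bounded demands there is therefore no convergence. For non-degenerate Ornstein–Uhlenbeck demands the exact order is $(\log n)^{-1/2}$. For geometric Brownian demands with constant or lognormal initial value, convergence holds but is slower than every power of $n$. The MFG solution is nevertheless a limit of $O(n^{-1/3})$-Nash equilibria.

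**Keywords:** Demand Side Management, mean-field games of controls, convergence problem, discontinuous games, mixed strategies, concentration function.

## 1 Introduction

Under an interruptible load contract, a pool of electricity consumers commits to move its total consumption by an agreed amount whenever the system operator calls. Pooling is useful because a consumer who cannot deliver at a given moment can be covered by another who can. Whether this happens depends on how the penalty for missing the target is passed on to the members of the pool.

Alasseur, Campi, Dumitrescu and Zeng [3] model this form of Demand Side Management (DSM) as a game. During an activation, each consumer pays her own divergence from the target multiplied by a function $f$ of the average divergence. They show that, in the mean-field limit, selfish consumers facing the rule $f$ behave like a planner facing the rule $x\mapsto x^{-1}\int_0^x f$.

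**The question.** For which rules do the two problems agree with no correction? If $f$ is locally integrable and $xf(x)=\int_0^x f$, then $xf'(x)=0$ away from the origin. So $f$ equals a constant $f_-$ on $(-\infty,0)$ and a constant $f_+$ on $(0,\infty)$. These *two-level rules* include the simplest contract, a fixed fine per unit of undelivered energy, but their jump puts them outside the assumptions of [3]. We ask whether their efficiency in the mean-field model carries over to the Nash equilibria of a large finite pool.

**Literature review.** Mean-field games go back to [12, 17]. The model of [3] builds on [1] and is extended to activations with stochastic intensity in [2]. For affine $f$, it is shown in [3] that the MFG solution gives approximate Nash equilibria.

Convergence of exact equilibria is studied in [15] and, with interaction through the controls, in [9, 18, 13]. In particular, Jackson and Mészáros [13] obtain polynomial rates on any horizon for smooth displacement monotone data. These results require continuous costs, whereas our coupling is monotone but has a jump. Known obstructions to convergence include multiple mean-field equilibria [19] and punishment strategies [6]. Neither is present here.

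The idea that a discontinuous price response can preserve market power in a large economy is due to Roberts [21]; see also Green [11]. Palfrey and Rosenthal [20] found that voters with complete information can remain pivotal in large electorates. In electricity markets, [5] studies a large consumer who exploits the steps of the supply curve, and [14] uses anti-concentration to bound the gains of small consumers from doing so.

The closest work in method is that of Lalley and Weyl [16] on quadratic voting. Marginal pivotality, anti-concentration and the role of extreme types all appear there. Their game has private values and a smoothed threshold, and it is asymptotically efficient for bounded types. To our knowledge, no earlier work determines the order of market power in all mixed equilibria of a game with a price jump, or obtains a mean-field convergence rate governed by the largest type.

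**Main contributions.** We work with quadratic costs, a constant energy price and demands with a finite fourth moment. Strategies are open-loop and use complete information, as in [3], and they may be mixed.

At each activated instant the consumers play a discontinuous static game. Let $V$ be the largest absolute mean divergence in an equilibrium of this game. We prove that market power is of exact order $V^{-1/2}$, uniformly in $n$ and in the equilibrium (Theorems 4.1 and 4.2). The lower bound requires that both levels of the fine have probability bounded away from zero, and that non-negligible divergences of both signs occur.

We then construct equilibria of the dynamic game, in general on an enlarged space and with a public lottery (Theorem 5.1). We bound their distance to the MFG solution and their welfare loss from above and, when the contract binds and consumers differ (Assumption 3.1), from below (Theorem 5.2). The two bounds have the same order in the Gaussian and Pareto examples of Section 6. The usual validation of an MFG through approximate equilibria still succeeds at a polynomial rate (Proposition 5.2), so it does not detect this effect.

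**Organization of the paper.** Section 2 presents the $n$-player model, and Section 3 solves the mean-field problems. Section 4 studies the static game and Section 5 the dynamic one. Section 6 gives examples and an interpretation.

## 2 The Model

Fix a horizon $T$, a duration $\theta\in(0,T)$ and $n\ge2$. A *set-up* is a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ which satisfies the usual conditions and carries:

- independent Brownian motions $W^0,\dots,W^n$ and Poisson processes $N^0,\dots,N^n$, whose increments after time $t$ are independent of $\mathcal F_t$;
- i.i.d. $\mathcal F_0$-measurable random variables $Q^1_0,\dots,Q_0^n$.

The processes $N^1,\dots,N^n$ have the same intensity, and that of $N^0$ is positive. We write $\mathbb F^0$ for the filtration of the common noise $(W^0,N^0)$. The natural demand of consumer $i$ solves
$$dQ^i_t=\mu(t,Q^i_t)dt+\sigma(t,Q^i_t)dW^i_t+\beta(t,Q^i_{t-})dN^i_t+\sigma^0(t,Q^i_t)dW^0_t .$$
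The contract is active at time $t$ if $N^0$ has jumped in $[t-\theta,t]$, and $J_t$ is the indicator of this event.

Consumer $i$ consumes $Q^i+\alpha^i$. With $\tilde Q^i=Q^i-\mathbb E[Q^i]$, her divergence from the contracted target $\bar\alpha$ is
$$X^i=\tilde Q^i+\alpha^i-\bar\alpha .$$
She pays the divergence cost $JX^if(\Sigma/n)$, where $\Sigma=\sum_jX^j$. She also pays an inconvenience cost $\frac A2(\alpha^i)^2+\frac C2(S^i)^2$, a demand charge $\frac K2(Q^i+\alpha^i)^2$, an energy cost $p_0(Q^i+\alpha^i)$ and a terminal cost $h(S^i_T)$. Here $S^i$ is her accumulated deviation, started at $s_0$.

**Assumption 2.1.**

1. The coefficients $\mu,\sigma,\beta,\sigma^0$ are continuous, and Lipschitz in the state uniformly in time. Moreover $\mathbb E|Q_0^i|^4<\infty$.
2. $A>0$, $C,K\ge0$, and $h(s)=h_0+h_1s+\frac{h_2}2s^2$ with $h_2\ge0$. The numbers $p_0,s_0,\bar\alpha$ are constants.
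3. $f=f_-+(f_+-f_-)H$ with $f_-<f_+$, where $H=0$ on $(-\infty,0)$, $H=1$ on $(0,\infty)$ and $H(0)\in[0,1]$.

This assumption holds throughout. Changing the units of power and money, we take
$$A+K=1,\qquad f_+-f_-=1 .$$
The letters $c,L$ denote positive constants that may change from line to line. Unless stated otherwise, they do not depend on $n$, the set-up or the equilibrium. Put
$$\rho^i_t=1+\sup_{s\le t}|Q^i_s|,\qquad M_n=\max_{i\le n}\rho^i_T .$$
Standard estimates give
$$\mathbb E[(\rho^i_T)^4]\le L,\qquad \mathbb E[\rho^i_T\mid\mathcal F_t]\le L\rho^i_t. \tag{2.1}$$

Since $f$ is discontinuous, we let consumers randomize, using independent relaxed controls as in [4]. We also allow a public lottery $u\in[0,1]$ at each instant. Let $\mathfrak m=dt\otimes\mathbb P\otimes du$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathfrak m)$. Let $\mathcal H\subset L^2(\mathfrak m)$ consist of the functions measurable for the product of the progressive $\sigma$-field and the Borel $\sigma$-field of $[0,1]$. For $a\in\mathcal H$ put
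$$[a]_t=\int_0^1a_t(u)\,du,\qquad S^a_t=s_0+\int_0^t[a]_s\,ds,$$
$$\Phi^i(a)=\int\Big(\frac A2a^2+\frac C2(S^a)^2+\frac K2(Q^i+a)^2+p_0(Q^i+a)\Big)d\mathfrak m+\mathbb E[h(S^a_T)].$$

A *strategy* is a map $\nu^i:(t,\omega,u)\mapsto\nu^i\in\mathcal P(\mathbb R)$ with the same measurability and with an $\mathfrak m$-integrable second moment. At each $(t,\omega,u)$, the actions $\alpha^i$ are drawn independently with laws $\nu^i$. Bold symbols $\mathbf E,\mathbf P,\mathbf{Var},\mathbf{Cov}$ refer to these draws only. Write $a^i=\mathbf E\alpha^i$ and $m^i=\mathbf EX^i$. The state is $S^i=S^{a^i}$, and the total cost is
$$\mathcal J^i(\nu)=\Phi^i(a^i)+\int\Big(\tfrac12\mathbf{Var}X^i+J\,\mathbf E\big[X^i(f_-+H(\Sigma))\big]\Big)d\mathfrak m .$$

**Definition 2.1.** A profile $\nu=(\nu^1,\dots,\nu^n)$ is an $\varepsilon$-Nash equilibrium if no consumer can lower her cost by more than $\varepsilon$ by changing her own strategy. It is a Nash equilibrium if $\varepsilon=0$.

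**Remark 2.1.** The lottery and the freedom in choosing $\mathbb F$ are needed only for existence. An equilibrium of the game without the lottery satisfies Definition 2.1, because a deviation that depends on $u$ can be averaged over $u$. The proof of Proposition 5.1 shows that Nash equilibria of the game in pure square-integrable strategies satisfy it too.

## 3 The mean-field game and the planner's problem

### 3.1 The cost of a single consumer

The functional $\Phi^i$ is quadratic. With $Y^a_t=\mathbb E\big[h'(S^a_T)+C\int_t^TS^a_sds\,\big|\,\mathcal F_t\big]$, its gradient is
$$\nabla\Phi^i(a)=a+KQ^i+p_0+Y^a=\mathcal La+KQ^i+p_0+Y^0,\qquad \mathcal La:=a+Y^a-Y^0. \tag{3.1}$$
The process $Y^0$, which corresponds to $a=0$, is deterministic and bounded. The operator $\mathcal L$ is bounded and self-adjoint on $\mathcal H$, and $\mathcal L\ge I$. By independence of the increments, it preserves the processes adapted to $\mathbb F^0$, and also those adapted to the filtration of $(Q^i_0,W^i,N^i,W^0,N^0)$.

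We need a pointwise bound on its inverse. Let $\phi\ge0$ be the bounded solution of $\phi'=\phi^2-C$, $\phi_T=h_2$, and put
$$(\Psi w)_t=\mathbb E\Big[\int_t^Te^{-\int_t^s\phi}\,\phi_s[w]_s\,ds\,\Big|\,\mathcal F_t\Big].$$

**Lemma 3.1.** *For $w\in\mathcal H$,*
$$\mathcal L^{-1}w=w-\Psi w-\phi Z,\qquad Z_t=\int_0^te^{-\int_s^t\phi}\big([w]_s-(\Psi w)_s\big)ds. \tag{3.2}$$
*Hence $|\mathcal L^{-1}w|\le\mathcal R|w|$ for an order-preserving linear operator $\mathcal R$ on $\mathcal H$ such that $\|\mathcal R\|\le L$, and $\mathcal Rv\le Lv$ for $v\in\{1,\sqrt{\rho^i},\rho^i\}$.*

*Proof.* Let $z=\mathcal L^{-1}w$, $Z=S^z-s_0$ and $\psi=Y^z-Y^0-\phi Z$, so that $z=w-\psi-\phi Z$. Integration by parts shows that $\psi$ has drift $\phi(\psi-[w])$, and $\psi_T=0$. Thus $\psi=\Psi w$, and solving the linear equation for $Z$ gives (3.2). Take $\mathcal Rv=v+\Psi v+\phi\int_0^\cdot([v]+\Psi v)\,ds$. Its properties follow from (2.1), Jensen's inequality and the monotonicity of $\rho^i$. ∎

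### 3.2 Characterization of the MFG equilibrium

Consider a representative consumer and drop her index. Her control $a\in\mathcal H$ does not depend on $u$ and is adapted to $(Q_0,W,N,W^0,N^0)$. Her divergence is $x=\tilde Q+a-\bar\alpha$. A hat denotes the orthogonal projection onto the $\mathbb F^0$-progressive processes. The planner's value is
$$\mathcal V=\inf_a\Big\{\Phi(a)+\int J\,\hat xf(\hat x)\,d\mathfrak m\Big\}.$$

In the game, the expected fine may take any value in $[f_-,f_+]$ when the pool is exactly on target.

**Definition 3.1.** An MFG equilibrium is a control $\alpha^\star$, with divergence $x^\star$, together with an $\mathbb F^0$-progressive $[0,1]$-valued process $\lambda^\star$, such that:

1. $\alpha^\star$ minimizes $\Phi(a)+\langle J(f_-+\lambda^\star),x\rangle$;
2. $\lambda^\star=H(\hat x^\star)$ on $\{J=1,\ \hat x^\star\ne0\}$.

**Theorem 3.1.** *An MFG equilibrium exists, and $(\alpha^\star,J\lambda^\star)$ is unique. The control $\alpha^\star$ is the planner's optimum.*

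*Proof.* Since $yf(y)=f_-y+y^+$, the planner's functional is continuous and strongly convex, so it has a unique minimizer. By the sum and chain rules for subdifferentials, $\alpha^\star$ is this minimizer if and only if
$$\nabla\Phi(\alpha^\star)+J(f_-+\lambda^\star)=0 \tag{3.3}$$
for some $\mathbb F^0$-progressive $[0,1]$-valued $\lambda^\star$ satisfying condition 2. Equation (3.3) is equivalent to condition 1, and it determines $J\lambda^\star$. ∎

Let $\alpha^{\star,i}$ and $x^{\star,i}$ be the copies driven by the noises of consumer $i$. They are i.i.d. given the common noise. By (3.3) and Lemma 3.1, $|x^{\star,i}|\le L\rho^i$.

For any profile $\nu$, put $z^i=a^i-\alpha^{\star,i}=m^i-x^{\star,i}$. The minimum in condition 1 equals $\mathcal V$, and expanding around it gives
$$\mathcal J^i(\nu)=\mathcal V+\tfrac12\langle\mathcal Lz^i,z^i\rangle+\int\Big(\tfrac12\mathbf{Var}X^i+J\,\mathbf E\big[X^i(H(\Sigma)-\lambda^\star)\big]\Big)d\mathfrak m. \tag{3.4}$$

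Our lower bounds require that the pool sometimes meets its target while its members individually do not.

**Assumption 3.1.** The set $\mathcal B=\{J=1,\ 0<\lambda^\star<1,\ \widehat{(x^\star)^2}>0\}$ has positive $\mathfrak m$-measure.

**Remark 3.1.** In the original units, this holds whenever $Q\ne\hat Q$ and $\bar f=\min(f_+,-f_-)$ is large enough. Indeed, comparison with the control $\bar\alpha-\tilde Q$ bounds $\|\alpha^\star\|$ independently of the fines. By (3.3), the set $\{J=1,\lambda^\star\in\{0,1\}\}$ then has measure $O(\bar f^{-2})$. On the other hand,
$$x^\star-\hat x^\star=(I-K\mathcal L^{-1})(Q-\hat Q) \tag{3.5}$$
depends neither on the fines nor on $N^0$, and it is non-zero because $\mathcal L\ge(A+K)I$. Finally, $\mathbb P(J_t=1)>0$ for all $t>0$.

## 4 The static game and bounds on market power

For $q\in\mathbb R^n$, let $\mathcal G(q)$ be the game in which player $i$ chooses $x_i\in\mathbb R$ and pays $\frac12(x_i-q_i)^2+x_iH(\sum_jx_j)$. An *equilibrium* is a family of independent random variables $X_i$ such that each $X_i$ almost surely minimizes
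$$x\mapsto\tfrac12(x-q_i)^2+xG_i(x),\qquad G_i(x)=\mathbf EH(x+\Sigma_{-i}), \tag{4.1}$$
where $\Sigma=\sum_jX_j$ and $\Sigma_{-i}=\Sigma-X_i$.

Replacing $(x_i,q_i,H)$ by $(-x_i,1-q_i,1-H(-\,\cdot))$ changes each cost by a constant. We use this symmetry to exchange signs.

### 4.1 A preliminary existence result

The following argument rests on the continuity of the sum of the costs, as in [8, 22].

**Lemma 4.1.** *The game $\mathcal G(q)$ has an equilibrium, and the correspondence from $q$ to the equilibrium laws has a closed graph for weak convergence. In every equilibrium $|X_i|\le2(1+|q_i|)$, and almost surely all the $X_i$ vanish on $\{\Sigma=0\}$.*

*Proof.* Let $q^k\to q$. Let $H_k$ be non-decreasing, $[0,1]$-valued and equal to $H$ outside $[-1/k,1/k]$, and let $X^k$ be an equilibrium for the data $(q^k,H_k)$. Any action with $|x|>2(1+|q^k_i|)$ is worse than $0$. So, along a subsequence, $(X^k,H_k(\Sigma^k))$ converges in law to some $(X,U)$. The $X_i$ are independent, and $U=H(\Sigma)$ on $\{\Sigma\ne0\}$. The equilibrium costs converge to $c_i=\mathbf E[\frac12(X_i-q_i)^2+X_iU]$.

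If $-x$ is not an atom of $\Sigma_{-i}$, passing to the limit shows that $c_i$ is at most the cost (4.1) of $x$. Approaching an arbitrary $x$ by such points, from the side of the origin, gives
$$c_i\le\tfrac12(x-q_i)^2+x\,\mathbf P(x+\Sigma_{-i}>0)-x^-\,\mathbf P(x+\Sigma_{-i}=0).$$
The right-hand side is at most the cost (4.1). Integrating against the law of $X_i$ gives
$$\mathbf E[X_iU;\Sigma=0]\le-\mathbf E[X_i^-;\Sigma=0].$$
The left-hand sides sum to zero. So on $\{\Sigma=0\}$ all the $X_i$ are non-negative, hence zero. It follows that $c_i$ is the true cost of player $i$, and $X$ is an equilibrium.

For existence, take $q^k=q$ and $H_k$ continuous, so that Glicksberg's theorem provides $X^k$. For the other claims, take $H_k=H$. ∎

### 4.2 Characterization of the equilibria

Fix an equilibrium and set
$$m_i=\mathbf EX_i,\quad V=\max_i|m_i|,\quad s^2=\mathbf{Var}\,\Sigma,\quad\lambda=\mathbf EH(\Sigma),\quad d_i=q_i-\lambda-m_i .$$
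A player who took the expected fine $\lambda$ as given would choose $q_i-\lambda$. Thus $d_i$ is the amount that player $i$ withholds, and $d_i/m_i$ measures her market power.

Write the minimum of (4.1) as $\frac12(q_i^2-b_i^2)$ with $b_i\ge0$. Optimality then says that, for $x\neq0$,
$$x\,\big(G_i(x)-g_i(x)\big)\ge0,\qquad g_i(x):=q_i-\frac x2-\frac{b_i^2}{2x}, \tag{4.2}$$
with equality exactly at the non-zero minimizers. Note that $g_i'(x)=\frac12(b_i^2/x^2-1)$ and $g_i''(x)=-b_i^2/x^3$.

**Lemma 4.2.** *If $b_i=0$, then $X_i=0$. If $b_i>0$, then $X_i$ has a constant sign and $0<|X_i|\le b_i$. In that case, with $r_i=\operatorname{ess\,sup}(b_i-|X_i|)$, almost surely*
$$\frac{(b_i-|X_i|)^2}{2|X_i|}\le\mathbf P(|\Sigma|\le r_i). \tag{4.3}$$

*Proof.* Let $x>0$ be a minimizer. For $0<x'<x$ we have $g_i(x')\le G_i(x')\le G_i(x)=g_i(x)$. Hence $g_i'(x)\ge0$, that is, $x\le b_i$. Negative minimizers are treated by symmetry, and the first claim follows.

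If $b_i>0$, then $0$ is not a minimizer. We have $G_i<q_i$ at a positive minimizer and $G_i>q_i$ at a negative one. Since $G_i$ is non-decreasing, only one sign occurs, say the positive one. For almost every value $x$ of $X_i$,
$$\frac{(b_i-x)^2}{2x}=g_i(b_i)-g_i(x)\le G_i(b_i)-G_i(x)\le\mathbf P(-b_i\le\Sigma_{-i}\le-x).$$
On the last event $|\Sigma|\le r_i$, because both $x$ and $X_i$ lie in $[b_i-r_i,b_i]$. ∎

We call player $i$ *idle* if $b_i=0$, *short* if $X_i>0$ and *long* if $X_i<0$. For a player who is not idle, (4.3) gives
$$b_i-|X_i|\le\sqrt{2|X_i|},\qquad |X_i|\ge\frac{b_i^2}{2b_i+2\mathbf P(|\Sigma|\le b_i)}. \tag{4.4}$$
In particular, $\gamma_i:=g_i'(X_i)$ is bounded and non-negative. Put $\Pi(\varepsilon)=\mathbf EH(\Sigma+\varepsilon)$.

**Proposition 4.1.** *Suppose that not all players are idle. There is $\kappa\ge0$ such that every player who is not idle satisfies*
$$\mathbf E\gamma_i=\kappa,\qquad d_i=\mathbf E[X_i\gamma_i].$$
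*Idle players have $d_i=0$, and $\sum_id_i=0$.*

*Proof.* The formula for $d_i$ follows from $xg_i'(x)=q_i-g_i(x)-x$ and $\mathbf Eg_i(X_i)=\mathbf EG_i(X_i)=\lambda$. By Lemma 4.1, $\mathbf P(\Sigma=0)=0$. For an idle player, (4.2) gives $G_i(0-)\le q_i\le G_i(0+)$. Both bounds equal $\lambda$, so $d_i=0$.

Suppose that nobody is long. Then $G_i=1$ on $(0,\infty)$, so for a short player $X_i$ maximizes $g_i$ there. Hence $\gamma_i=0$, and the claims hold with $\kappa=0$. The case where nobody is short is symmetric.

Otherwise, let $i$ be short and $j$ long. Since $\Pi(\varepsilon)=\mathbf EG_k(X_k+\varepsilon)$ for every $k$, (4.2) gives, for small $|\varepsilon|$,
$$\mathbf Eg_i(X_i+\varepsilon)\le\Pi(\varepsilon)\le\mathbf Eg_j(X_j+\varepsilon),$$
with equality at $0$. The outer functions are smooth, hence tangent. So $\mathbf E\gamma_i=\mathbf E\gamma_j=\Pi'(0)=:\kappa$.

For a player $k$ who is not idle, $(G_k-g_k)(X_k+\varepsilon)$ has a constant sign and mean $O(\varepsilon^2)$. Therefore
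$$\mathbf E\big[X_k(H(\Sigma+\varepsilon)-H(\Sigma))\big]=\varepsilon d_k+O(\varepsilon^2).$$
The difference of the two values of $H$ vanishes unless $|\Sigma|\le|\varepsilon|$. So the sum over $k$ of the left-hand sides has modulus at most $|\varepsilon|\,|\Pi(\varepsilon)-\Pi(0)|=O(\varepsilon^2)$. Hence $\sum_kd_k=0$. ∎

### 4.3 Upper and lower bounds

The number $\kappa$ is the density of $\Sigma$ at the threshold. Its order can be guessed as follows. The largest player saves an amount of order $V$ by switching the fine, and moving by $\varepsilon$ costs her about $\varepsilon^2$. So $\Sigma$ must be spread over a range of at least $\sqrt V$. The difficulty is to show that the randomizations of arbitrarily many players cannot push $\kappa$ below the order $V^{-1/2}$.

We use Esseen's inequality [10], combined with the weak symmetrization inequality. There is an absolute constant $L$ such that, for independent $X_i$ and any interval $I$ of length at most $\ell$,
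$$\mathbf P\Big(\sum_iX_i\in I\Big)\le L\ell\Big(\sum_i\mathbf E\min(|X_i-\operatorname{med}X_i|,\ell)^2\Big)^{-1/2}. \tag{4.5}$$

**Theorem 4.1.** *Every equilibrium of $\mathcal G(q)$ satisfies, with an absolute constant $L$,*
$$|d_i|\le1+\sqrt{2|m_i|},\qquad|d_i|\le20\,\frac{1+|m_i|}{\sqrt{1+V}},\qquad s^2\le L(1+V)\sqrt n .$$

*Proof.* If all players are idle, then $q_i\in[0,1]$ by (4.2), and the claims are clear. Otherwise, for a player who is not idle, (4.3) gives
$$|X_i|\gamma_i=(b_i-|X_i|)+\frac{(b_i-|X_i|)^2}{2|X_i|}\le\sqrt{2|X_i|}+1 .$$
Jensen's inequality gives the first bound, and hence the second when $V\le1$. In the same way, (4.4) gives $b_i\le2(1+|m_i|)$.

If $V\ge1$, take $j$ with $|m_j|=V$. Then $b_j\geq V$, so $|X_j|\ge V/4$ by (4.4), and the last display gives $\gamma_j\le7/\sqrt V$. Thus $\kappa\le7/\sqrt V$, and the second bound follows from $|d_i|\le\kappa b_i$.

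For the third bound, assume $s>0$ and let $r=\max_ir_i$. By (4.5), $\mathbf P(|\Sigma|\le r)\le Lr/s$. Applying (4.3) to a player with $r_i=r$ gives $rs\le L(1+V)$. It remains to note that $s\le r\sqrt n$. ∎

**Theorem 4.2.** *For each $\delta\in(0,1/2)$ there is $c_\delta>0$ with the following property. For all $n$ and $q$, every equilibrium of $\mathcal G(q)$ such that*
$$\delta\le\lambda\le1-\delta,\qquad\max_im_i\ge\delta,\qquad\min_im_i\le-\delta$$
*satisfies $\kappa\ge c_\delta/\sqrt V$. Moreover, $d_i/m_i\ge c_\delta/\sqrt V$ whenever $|m_i|\ge\delta$.*

*Proof.* Constants in this proof depend only on $\delta$. By (4.4), $|X_i|\ge cb_i$ whenever $b_i\ge\delta$. So the second claim follows from the first and Proposition 4.1.

Let $b_+$ and $b_-$ be the largest $b_i$ among the short and the long players respectively. By symmetry we may assume $b_+\le b_-$. Then $\delta\le b_+\le b_-\le LV$. Suppose that
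$$\kappa\le\eta/\sqrt{b_-}$$
for some $\eta\in(0,1/2]$. We derive a contradiction when $\eta$ is small enough.

*Step 1: finite differences.* For all real $\varepsilon$,
$$\kappa\varepsilon-L\varepsilon^2/b_+\le\Pi(\varepsilon)-\lambda\le\kappa\varepsilon+L\varepsilon^2/b_- . \tag{4.6}$$
To see this, apply (4.2) and Taylor's formula to the players attaining $b_+$ and $b_-$. This proves the two inequalities for $|\varepsilon|\le cb_+/2$ and $|\varepsilon|\le cb_-/2$ respectively. For larger $|\varepsilon|$ they hold after increasing $L$, since $|\Pi-\lambda|\le1$, $\kappa\le\delta^{-1/2}$ and $b_\pm\ge\delta$. In particular, for $\varepsilon>0$,
$$\mathbf P(|\Sigma|\le\varepsilon)\le2\kappa\varepsilon+L\varepsilon^2/b_+ . \tag{4.7}$$
Every short player therefore has $\mathbf P(|\Sigma|\le b_i)\le Lb_i$. By (4.4), $X_i\ge c_1b_i$ for a constant $c_1>0$, however small $b_i$ is.

Define
$$\Delta^\pm_\varepsilon=\frac{H(\Sigma\pm\varepsilon)-H(\Sigma)}{\pm\varepsilon},\qquad\text{so that}\qquad0\le \Delta^\pm_\varepsilon\le\varepsilon^{-1}\mathbf 1_{\{|\Sigma|\le\varepsilon\}}.$$
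For a short player and $0<\varepsilon\le c_1b_i/2$, (4.2), Taylor's formula and (4.6) give
$$\pm\big(\gamma_i-\mathbf E[\Delta^\pm_\varepsilon\mid X_i]\big)\le L\varepsilon/b_i,\qquad|\mathbf E\Delta^\pm_\varepsilon-\kappa|\le L\varepsilon/b_i . \tag{4.8}$$

*Step 2: the short players randomize little.* Put
$$B_+=-\sum_{i\text{ short}}\mathbf{Cov}(X_i,\gamma_i),\qquad B_-=\sum_{i\text{ long}}\mathbf{Cov}(X_i,\gamma_i).$$
We have $g_i''\le-1/b_i$ on $(0,b_i]$ and $g_i''\ge1/b_i$ on $[-b_i,0)$. Hence
$$B_+\ge\sum_{i\text{ short}}\frac{\mathbf{Var}X_i}{b_i},\qquad B_-\ge\sum_{i\text{ long}}\frac{\mathbf{Var}X_i}{b_i}. \tag{4.9}$$
We claim that $B_+\le L\sqrt\eta$ for small $\eta$. In the rest of this step, $i$ runs over the short players. Let
$$\xi_i=\operatorname{med}X_i-X_i,\qquad v(\ell)=\sum_i\mathbf E\min(|\xi_i|,\ell)^2,\qquad\ell_0=\sqrt{2b_+},\qquad v_0=v(\ell_0).$$
Then $|\xi_i|\le\min(b_i,\ell_0)$ and $\mathbf E\xi_i^2\le2\mathbf{Var}X_i$, so $v_0\le2b_+B_+$. If $v_0=0$, then $B_+=0$. Otherwise, by continuity of $v$, choose $\ell_j\downarrow0$ with $v(\ell_j)=4^{-j}v_0$.

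We cut $\xi_i$ into layers and test each layer at its own scale. For $j\geq0$, set
$$\zeta^\pm_{ij}=\min(\xi_i^\pm,\ell_j)-\min(\xi_i^\pm,\ell_{j+1}),\qquad T^\pm_j=\sum_i(\zeta^\pm_{ij}-\mathbf E\zeta^\pm_{ij}),\qquad\varepsilon_j=\eta\ell_{j+1}.$$
Thus $\sum_j\zeta^\pm_{ij}=\xi_i^\pm$. Where $\zeta_{ij}^\pm>0$, we have $\varepsilon_j\le\eta|\xi_i|\le\eta b_i$. So if $\eta\le c_1/2$, (4.8) gives
$$\pm\mathbf E[\zeta^\pm_{ij}(\gamma_i-\kappa)]\le\pm\mathbf{Cov}(\zeta^\pm_{ij},\Delta^\pm_{\varepsilon_j})+L\eta\,\mathbf E\big[\zeta^\pm_{ij}|\xi_i|\big]/b_i .$$
Summing over $i$, $j$ and both signs, and using (4.9), we obtain
$$B_+\le\sum_{j,\pm}\big|\mathbf E[T_j^\pm \Delta^\pm_{\varepsilon_j}]\big|+L\eta B_+ . \tag{4.10}$$

The summands of $T_j^\pm$ are independent, centred and bounded by $\ell_0$, and their variances add up to at most $v(\ell_j)$. So the sum over any subset of players has fourth moment at most $3(v_0+b_+)v(\ell_j)$. We show that
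$$\mathbf E\big[(T^\pm_j)^4;|\Sigma|\le\varepsilon_j\big]\le L(v_0+b_+)\,v(\ell_j)\,\frac{\ell_{j+1}}{\sqrt{v(\ell_{j+1})}} . \tag{4.11}$$
This is immediate if $v(\ell_{j+1})\le2\ell_{j+1}^2$. Otherwise, since each player contributes at most $\ell_{j+1}^2$ to $v(\ell_{j+1})$, we can split the short players into two groups that each contribute at least $v(\ell_{j+1})/4$. Split $T_j^\pm=T'+T''$ accordingly, so that $(T_j^\pm)^4\le8(T'^4+T''^4)$. For the term $T'$, condition on all actions outside the second group and apply (4.5) to that group. Treat $T''$ in the same way. This proves (4.11).

By (4.7), $\mathbf P(|\Sigma|\le\varepsilon_j)\le L\eta\varepsilon_j/\sqrt{b_+}$. Hölder's inequality with exponents $4/3$ and $4$ now gives
$$\big|\mathbf E[T_j^\pm \Delta^\pm_{\varepsilon_j}]\big|\le\frac L{\varepsilon_j}\Big(\frac{\eta\varepsilon_j}{\sqrt{b_+}}\Big)^{3/4}\Big((v_0+b_+)\,2^{-j}\sqrt{v_0}\,\frac{\varepsilon_j}\eta\Big)^{1/4}\le L\sqrt\eta\;2^{-j/4}(1+B_+).$$
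Here the powers of $\varepsilon_j$ cancel, and we used $v_0\le2b_+B_+$. So (4.10) becomes $B_+\le L\sqrt\eta\,(1+B_+)$, which proves the claim.

*Step 3: the largest long player would deviate.* We have $d_i=\kappa m_i+\mathbf{Cov}(X_i,\gamma_i)$ for every player who is not idle. The identity $\sum_id_i=0$ therefore reads
$$B_-=B_+-\kappa\,\mathbf E\Sigma .$$
Both signs of $\Sigma$ have probability at least $\delta$. So $s>0$, and $|\mathbf E\Sigma|\le s/\sqrt\delta$ by Chebyshev's inequality. By (4.9) and Step 2,
$$s^2\le b_-(B_++B_-)\le L\sqrt\eta\,b_-+L\eta\,s\sqrt{b_-},$$
and hence $s\le L\eta^{1/4}\sqrt{b_-}$.

Take $\varepsilon=3s/\sqrt\delta$. Chebyshev's inequality gives $\Pi(\varepsilon)\ge1-\delta/4$, so $\Pi(\varepsilon)-\lambda\ge3\delta/4$. But the upper bound in (4.6) gives $\Pi(\varepsilon)-\lambda\le L\sqrt\eta$. This is a contradiction when $\eta$ is small in terms of $\delta$. ∎

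## 5 Nash equilibria of the $n$-player model

### 5.1 Characterization and existence

Given a profile $\nu$, define
$$q^i=\tilde Q^i-\bar\alpha-KQ^i-p_0-Y^{a^i}-Jf_- . \tag{5.1}$$

**Proposition 5.1.** *A profile is a Nash equilibrium if and only if, $\mathfrak m$-almost everywhere, $X^i=q^i$ for all $i$ on $\{J=0\}$, and $(X^i)_i$ is an equilibrium of $\mathcal G(q)$ on $\{J=1\}$.*

*Proof.* Let consumer $i$ switch to a strategy $\nu'$ with mean action $a^i+z$. Let $e(\nu')$ be the mean of $\frac12(x-q^i)^2+JxG_i(x)$ over her new divergence $x$. By (3.1), her cost changes by
$$\int\big(e(\nu')-e(\nu^i)\big)d\mathfrak m+\tfrac12\langle(\mathcal L-I)z,z\rangle .$$
The second term is non-negative, which proves sufficiency.

For necessity, fix a rational action $\alpha$. Let $\nu'$ equal the Dirac mass $\delta_\alpha$ where $e(\delta_\alpha)<e(\nu^i)$, and $\nu^i$ elsewhere. Divide $[0,T]$ into $k$ equal intervals and deviate to $\nu'$ on only one of them, say $I$. The second term is then at most $(L/k)\|z\mathbf 1_I\|^2$.

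Summing the $k$ Nash inequalities and letting $k\to\infty$ gives $\int(e(\nu')-e(\nu^i))d\mathfrak m\ge0$. So almost everywhere no rational action does better than $\nu^i$. As $G_i$ is monotone, the infimum of the cost over a dense set equals its infimum over $\mathbb R$. Note that these deviations are pure if $\nu$ is pure. ∎

**Theorem 5.1.** *For every $n$ there is a set-up carrying a Nash equilibrium. If $C=h_2=0$, every set-up carries one that does not use the lottery.*

*Proof.* If $C=h_2=0$, then $q$ does not depend on the controls, and we take a measurable selection of equilibria of $\mathcal G(q)$. In general we discretize the noise and pass to a weak limit, as in [7]. Constants in this proof may depend on $n$.

Let $\Gamma(0,q)=\{q\}$, and let $\Gamma(1,q)$ be the convex hull of the mean vectors of the equilibria of $\mathcal G(q)$. By Lemma 4.1 and Theorem 4.1, $\Gamma$ has a closed graph and non-empty compact convex values, on which $|m-q|\le L(1+|q|)^{1/2}$.

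It suffices to find $a\in\mathcal H^n$, independent of $u$, such that
$$m:=\tilde Q+a-\bar\alpha\in\Gamma(J,q), \tag{5.2}$$
with $q$ given by (5.1). Indeed, Carathéodory's theorem and measurable selection then write $m$ as a convex combination of $n+1$ equilibrium means. We let the lottery choose among them and apply Proposition 5.1.

By Mazur's lemma, the inclusion $m\in\Gamma(J,q)$ is preserved when $m$ converges weakly in $L^2$ and $(J,q)$ converges in measure. We call this the closure property.

*Finite filtrations.* Let $\mathbb F^k$ be generated by finite-valued roundings of the $Q_0^i$ and of the increments of the noises over a time grid. Conditional expectations of $\mathcal F^k_T$-measurable variables given $\mathcal F_t$ and given $\mathcal F^k_t$ coincide. Refining the grid and the roundings, we obtain $\mathbb F^k$-progressive $(J^k,Q^k)$ converging to $(J,Q)$ in $L^2$, with $J^k\in\{0,1\}$.

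Consider (5.2) with these data, over $\mathbb F^k$-progressive processes. The process $w=m-q$ equals $\mathcal La$ plus a given process, so it determines $a$ and $q=q(w)$. Since $\mathcal F_T^k$ is finite, the affine map $w\mapsto q(w)$ is compact. The correspondence
$$w\mapsto\{w':\ q(w)+w'\in\Gamma(J^k,q(w))\}$$
has non-empty convex values, on which $\|w'\|\le L(1+\|w\|)^{1/2}$. It therefore preserves a ball whose radius does not depend on $k$. Its graph in this ball is weakly closed by the closure property. The Kakutani–Fan–Glicksberg theorem gives solutions $a^k$, bounded in $L^2$.

*Passage to the limit.* The states $S^k$ are bounded in $L^2(\Omega;H^1(0,T))$, hence tight in $C([0,T])$. The processes $Y^k+C\int_0^\cdot S^k\,ds$ are martingales bounded in $L^2$, so
$$\mathbb E\int_0^{T-r}|Y^k_{t+r}-Y^k_t|^2dt\le Lr .$$
Thus $Y^k$ is bounded in $L^2(\Omega;H^{1/4}(0,T))$, hence tight in $L^2(0,T)$.

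Take a Skorokhod representation of a subsequence of these processes, jointly with the noises and the data, and call the limits $S$ and $Y$. Then $a^k$ converges weakly in $L^2$ to $a=\dot S$. The closure property gives (5.2), with $Y$ in place of $Y^a$.

Let $\mathbb F$ be the augmented filtration generated by the initial demands, the noises, $S$ and $\int_0^\cdot Y\,ds$. Let $\Theta$ be a bounded continuous functional of these processes up to time $t$. At level $k$, $\Theta$ is independent of the later increments of the noises, and for $t'>t$,
$$\mathbb E\Big[\Theta\int_t^{t'}\Big(Y_s-h'(S_T)-C\int_s^TS_r\,dr\Big)ds\Big]=0 .$$
Both properties pass to the limit, the second by uniform integrability. The first shows that we have a set-up, and the second that $Y=Y^a$. ∎

### 5.2 Distance to the mean-field equilibrium

For a profile $\nu$, define
$$D_n=\frac1n\sum_i\int\mathbf E|\alpha^i-\alpha^{\star,i}|^2d\mathfrak m,\qquad\mathcal E_n=\frac1n\sum_i\mathcal J^i(\nu)-\mathcal V .$$
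Since $\Sigma(H(\Sigma)-\lambda^\star)\ge0$, averaging (3.4) gives $\mathcal E_n\ge D_n/2$ for every profile. It also gives $\mathcal E_n\le L/\sqrt n$ for the profile $(\alpha^{\star,i})_i$. So, up to $O(n^{-1/2})$, $\mathcal E_n$ is the welfare loss per consumer relative to the $n$-player social optimum.

Let $V^\star_t=\max_{i\le n}|x^{\star,i}_t|$.

**Theorem 5.2.** *Under Assumption 2.1, every Nash equilibrium on every set-up satisfies*
$$\tfrac12D_n\le\mathcal E_n\le L\,\Big\|\frac{M_n}{(1+V^\star)^2}\Big\| .$$
*If Assumption 3.1 also holds, there are $c>0$ and $n_0$ such that, for $n\ge n_0$, every Nash equilibrium satisfies*
$$D_n\ge\frac c{\mathbb E[M_n]} .$$

*Proof.* Let $V=\max_i|m^i|$ and $s^2=\mathbf{Var}\,\Sigma$. On $\{J=1\}$, define $\lambda$ and $d^i$ pointwise as in Section 4. By (3.1), (5.1) and Proposition 5.1, $\nabla\Phi^i(a^i)=-J(f_-+\lambda+d^i)$. Subtracting (3.3) gives
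$$\mathcal Lz^i=-J(\lambda-\lambda^\star+d^i). \tag{5.3}$$

*Step 1: a pointwise estimate.* By Theorem 4.1 and $|x^{\star,i}|\le L\rho^i$, for each $\varepsilon>0$ there is $L_\varepsilon$ such that
$$|\mathcal Lz^i|\le2+\sqrt{2|m^i|}\le L_\varepsilon\sqrt{\rho^i}+\varepsilon|z^i| .$$
Lemma 3.1 gives $|z^i|\le L_\varepsilon\mathcal R\sqrt{\rho^i}+\varepsilon\mathcal R|z^i|$. Choose $\varepsilon$ so that $\varepsilon\|\mathcal R\|\le\frac12$ and $\varepsilon\mathcal R\sqrt{\rho^i}\le\frac12\sqrt{\rho^i}$, and iterate. This yields
$$|z^i|\le L\sqrt{\rho^i},\qquad|m^i|\le L\rho^i,\qquad1+V\le LM_n . \tag{5.4}$$

*Step 2: the upper bound.* Let $\bar z$ and $\bar x^\star$ be the averages of $z^i$ and $x^{\star,i}$ over $i$. On $\{J=1\}$ we have $(\lambda-\lambda^\star)\hat x^\star\le0$ and $\mathbf{Cov}(\Sigma,H(\Sigma))\le s$. Hence
$$\frac1n\mathbf E\big[\Sigma(H(\Sigma)-\lambda^\star)\big]\le(\lambda-\lambda^\star)\bar z+|\bar x^\star-\hat x^\star|+\frac sn .$$
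Conditional independence gives $\|\bar x^\star-\hat x^\star\|\le L/\sqrt n$. By (5.3),
$$\tfrac12\langle\mathcal Lz^i,z^i\rangle+\langle J(\lambda-\lambda^\star),z^i\rangle=-\tfrac12\langle\mathcal Lz^i,z^i\rangle-\langle Jd^i,z^i\rangle\le\tfrac12\|Jd^i\|^2 .$$
Averaging (3.4), and then using Theorem 4.1 and (5.4), we get
$$\mathcal E_n\le\frac1{2n}\sum_i\|Jd^i\|^2+\frac Ln\int s^2d\mathfrak m+\frac L{\sqrt n}\le\frac Ln\sum_i\int\frac{(\rho^i)^2}{1+V}\,d\mathfrak m+\frac{L\,\mathbb E[M_n]}{\sqrt n}.$$
By (2.1), $\mathbb E[M_n]\le Ln^{1/4}$, so the last term is at most $L/\mathbb E[M_n]$. By Jensen's inequality and (5.4), this is at most $L\|(1+V)^{-1}\|$. The Cauchy–Schwarz inequality and (2.1) bound the first term in the same way. Therefore
$$\mathcal E_n\le L\,\|(1+V)^{-1}\| . \tag{5.5}$$
Finally, (5.4) gives $(1+V^\star)^2\le(1+V+L\sqrt{M_n})^2\le L(1+V)M_n$, and the upper bound follows.

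*Step 3: the lower bound.* On $\mathcal B$, the conditional law of $x^\star$ given the common noise is centred and non-degenerate. So there are $\delta\in(0,1/4)$ and an $\mathbb F^0$-progressive set $\mathcal B'\subset\mathcal B$ of positive measure on which:

- $2\delta\le\lambda^\star\le1-2\delta$;
- each of the events $\{x^\star\ge2\delta\}$ and $\{x^\star\le-2\delta\}$ has conditional probability at least $3\delta$.

By conditional independence and the inequalities of Chebyshev and Markov, for $n\ge n_0$ there is $\mathcal B_n\subset\mathcal B'$ with $\mathfrak m(\mathcal B_n)\ge\mathfrak m(\mathcal B')/2$ on which:

- $M_n\le L\,\mathbb E[M_n]$;
- at least $2\delta n$ consumers have $x^{\star,i}\ge2\delta$, and at least $2\delta n$ have $x^{\star,i}\le-2\delta$.

Fix a point of $\mathcal B_n$, let $e=\frac1n\sum_i(|z^i|^2+|\mathcal Lz^i|^2)$, and suppose that $e<\delta^3$. Then fewer than $\delta n$ consumers have $|z^i|\ge\delta$. So at least $\delta n$ have $m^i\ge\delta$, and at least $\delta n$ have $m^i\le-\delta$.

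By Proposition 4.1, $d^i\ge0$ in the first group and $d^i\le0$ in the second. In one of the two groups, (5.3) therefore gives
$$|\mathcal Lz^i|=|\lambda-\lambda^\star|+|d^i| .$$
It follows that $\delta|\lambda-\lambda^\star|^2\le e<\delta^3$, so $\delta\le\lambda\le1-\delta$. Theorem 4.2 now applies. It gives $|d^i|\ge\delta c_\delta/\sqrt V$ in that group, so $e\ge c/V$.

Whether or not $e<\delta^3$, (5.4) thus yields $e\ge c/\mathbb E[M_n]$ almost everywhere on $\mathcal B_n$. Since $\int e\,d\mathfrak m\le(1+\|\mathcal L\|^2)D_n$, the proof is complete. ∎

### 5.3 Approximate Nash equilibria

The lower bound concerns exact equilibria. It disappears if consumers are willing to add a small amount of noise at their own expense.

**Proposition 5.2.** *For large $n$, every set-up carries an $Ln^{-1/3}$-Nash equilibrium with $D_n\le2\mathcal E_n\le Ln^{-1/3}$.*

*Proof.* On $\{J=0\}$, take $X^i=x^{\star,i}$. On $\{J=1\}$, truncate $\lambda^\star$ to $[1/n,1-1/n]$ and let $\zeta$ be the corresponding standard normal quantile. Let $X^i$ be Gaussian, with standard deviation $\eta=n^{-1/6}$ and mean
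$$m^i=x^{\star,i}-\bar x^\star+\hat x^\star+\eta\zeta/\sqrt n .$$
Then $\|z^i\|^2\le L/n$. By condition 2 of Definition 3.1, $|\mathbf P(\Sigma>0)-\lambda^\star|\le1/n$.

The function $G_i$ is $n^{-1/3}$-Lipschitz, and $\mathbf EG_i(X^i)=\mathbf P(\Sigma>0)$. Hence, for all $x$,
$$|x(G_i(x)-\lambda^\star)|\le Ln^{-1/3}\big(1+|x^{\star,i}|^2+|m^i|^2+|x-x^{\star,i}|^2\big).$$
Insert this into (3.4). The prescribed strategy costs at most $\mathcal V+Ln^{-1/3}$. For large $n$, the quadratic terms in (3.4) absorb the last term above, so every deviation costs at least $\mathcal V-Ln^{-1/3}$. ∎

## 6 Examples and interpretation

We write $\asymp$ for two-sided bounds up to constants.

**Corollary 6.1.** *Let Assumptions 2.1 and 3.1 hold. The following statements hold for large $n$, uniformly over all Nash equilibria.*

1. *If the demands are bounded, then $2\mathcal E_n\ge D_n\ge c$.*
2. *If $dQ=\mu Q\,dt+\sigma dW+\sigma^0dW^0$ with constant coefficients, $\sigma\ne0$ and $Q_0$ non-degenerate Gaussian, then $D_n\asymp\mathcal E_n\asymp(\log n)^{-1/2}$.*
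3. *If $dQ=Q(\mu dt+\sigma dW+\sigma^0dW^0)$ with constant coefficients, $\sigma\ne0$ and $Q_0>0$ constant or lognormal, then $e^{-L\sqrt{\log n}}\le D_n\le2\mathcal E_n$, and $\mathcal E_n\to0$.*
4. *If $K=0$, $Q_t\equiv Q_0$ and $\mathbb P(Q_0>y)=y^{-\tau}$ for $y\ge1$, with $\tau>4$, then $D_n\asymp\mathcal E_n\asymp n^{-1/\tau}$.*

*Proof.* 1. Here $M_n$ is bounded.

2. The variable $\rho_T$ is sub-Gaussian, so $\mathbb E[M_n^4]\le L(\log n)^2$. This gives the lower bound.

The process $\check Q=Q-\hat Q$ is a centred Ornstein–Uhlenbeck process independent of the common noise. Moreover $\Psi\check Q=\vartheta\check Q$ for a continuous deterministic $\vartheta\ge0$. By (3.2) and (3.5),
$$x^\star_t-\hat x^\star_t=(A+K\vartheta_t)\check Q_t+K\phi_tZ_t ,$$
where $Z_t$ is the integral of $\check Q$ over $[0,t]$ against a continuous deterministic kernel.

The variance of this Gaussian variable is continuous in $t$ and positive at $t=0$. It is also positive for $t>0$, because its integrand against $dW_s$ tends to $(A+K\vartheta_t)\sigma\neq0$ as $s\uparrow t$. So it is bounded below on $[0,T]$. Conditioning on the common noise, we get, for small $c$ and large $n$,
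$$\mathbb P\big(V^\star_t\le c\sqrt{\log n}\big)\le(1-n^{-1/2})^n .$$
The upper bound follows from Theorem 5.2 and the Cauchy–Schwarz inequality.

3. For $p\ge1$ we have $\mathbb E[\rho_T^p]\le e^{Lp^2}$, so $\mathbb E[M_n]\le n^{1/p}e^{Lp}$. Taking $p=\sqrt{\log n}$ gives the lower bound.

Since $Q^i\ge0$, we have $\Psi Q^i\ge0$. So (3.2), (3.3) and (5.4) give
$$m^i_t\ge U^i_t:=AQ^i_t-L\int_0^t\rho^i_s\,ds-L\sqrt{\rho^i_t}.$$
Fix $t>0$. Given the common noise, the $U_t^i$ are i.i.d. Their conditional law is unbounded above, because with positive probability $Q^i$ stays near its initial value until just before $t$ and then rises to any prescribed level. Hence $V_t\geq\max_iU^i_t\to\infty$ in probability, and $\mathcal E_n\to0$ by (5.5).

4. Since $K=0$, the control $\alpha^\star$ is bounded, so $1+V^\star\ge cM_n$. For the Pareto law, $\mathbb E[M_n]\le Ln^{1/\tau}$ and $\mathbb E[M_n^{-2}]\le Ln^{-2/\tau}$. Theorem 5.2 gives the claim. ∎

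**Interpretation.** When the contract binds, the pool sits at the jump of the tariff, and each consumer can affect which fine applies. Those who under-deliver want the low fine and those who over-deliver want the high one. Both groups therefore move toward their individual targets, and part of the benefit of pooling is lost. Adding consumers of bounded size does not remove this incentive. In the examples above, it fades as the pool acquires very large members, whose stakes force the total divergence to be widely dispersed. Case 3 is the demand dynamics of the linear-quadratic model in [3].

**Scope.** We have not identified the limits of the equilibria for bounded demands. We have also not treated real-time pricing, closed-loop strategies or private information. Complete information is used in an essential way, since it makes the consumers' own randomization the only source of uncertainty about the total divergence.
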